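# The Limit of Closed-Form Rank Reduction for Non-negative Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Legendre rank reduction projects a positive $n\times m$ matrix, $n\ge m$, onto a family of matrices of rank at most $r$, and its projection in KL divergence has a closed form. The family has $nr+m-r$ parameters, whereas rank-$r$ matrices have $r(n+m-r)$. We show that the missing parameters are the price of the closed form. Every family of matrices of rank at most $r$ whose KL projection is a rational function of the input has at most $nr+m-r+5r(r-1)$ parameters. For each $r$, apart from finitely many matrix sizes, the maximum is **exactly** $nr+m-r$. The family need not be log-linear, and the bounds extend to algorithms that branch on the input.

## 1 Introduction

Low-rank approximation of a non-negative matrix in Kullback–Leibler (KL) divergence is usually computed by iteration. Rank one is the classical exception, since the optimum is the product of the marginals. Ghalamkari and Sugiyama [2020] extended this formula to a method for every rank, called *Legendre rank reduction* (LrRR). They impose linear constraints, called bingos, on the parameters of a log-linear model, and obtain the exact KL projection onto the constrained model from row and column sums.

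Their model has $nr+m-r$ parameters. For large square matrices this is a fraction of about $(r+1)/(2r)$ of the dimension of the rank-$r$ matrices. It is natural to ask whether a better model, perhaps a curved one, keeps the closed form and recovers some of the rest.

Earlier work approaches this question from two sides. For the *whole* rank-$r$ variety, the likelihood equations have many solutions, for example 191 for $4\times4$ matrices of rank two [Hauenstein et al., 2014]. Rodriguez and Wang [2017] obtained a recursion for this number in rank two, and Kubjas et al. [2015] studied non-negative rank. These results do not constrain submodels. On the other side, Huh [2014], building on Kapranov [1991], determined the algebraic form of all rational maximum likelihood estimators. Duarte et al. [2021] developed the statistical version, and Coons and Sullivant [2021] classified the rank-one models with structural zeros that have such an estimator. We know of no earlier determination of how large such a model can be under a rank constraint, even to leading order in rank two.

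We answer the question by a second-order analysis at one generic point of the model. The result resembles the theorem of Flanders [1962] that a *linear space* of matrices of rank at most $r$ has dimension at most $nr$. Here the existence of a closed-form projection takes the place of linearity.

Our contributions are as follows.

- We prove a *decoupling rule*: a closed-form projection forces one Fisher-orthogonal basis to diagonalize all second fundamental forms of the model.
- We deduce that, in every size, a closed-form reduction has at most $5r(r-1)$ more parameters than LrRR.
- We show that it cannot have even one more parameter when $n-m\ge12r^2$ or $n\ge200r^5$.

## 2 Closed-Form Rank Reduction

Let $1\le r\le m\le n$. For positive matrices, $D_{KL}(\mathbf A;\mathbf B)$ is the KL divergence after both are normalized to sum to one. A subscript $+$ denotes summation over that index, and $\circ$ is the entrywise product.

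### 2.1 Definition and Examples

**Definition 1.** A *closed-form rank-$r$ reduction* is a map $\Phi$ on a non-empty open set $\Omega\subseteq\mathbb R_{>0}^{n\times m}$ such that

1. the entries of $\Phi(\mathbf A)$ are rational functions of the entries of $\mathbf A$;
2. $\Phi(\mathbf A)$ is positive, sums to one, and has rank at most $r$;
3. $D_{KL}(\mathbf A;\Phi(\mathbf A))\le D_{KL}(\mathbf A;\Phi(\mathbf A'))$ for all $\mathbf A,\mathbf A'\in\Omega$.

Its *number of parameters* $d(\Phi)$ is one plus the maximal rank of its Jacobian.

The added one counts the total sum, which normalization removes. Condition 3 holds whenever $\Phi$ is the KL projection onto some model. Positivity is no restriction, because a zero in the output makes the divergence infinite.

**Example 1 (LrRR).** Split the columns into $r$ blocks, replace each block $\mathbf B$ by $(B_{i+}B_{+j}/B_{++})_{ij}$, and normalize. This is the KL projection onto the matrices whose blocks all have rank one. A block of width $m_k$ has $n+m_k-1$ parameters, so $d=nr+m-r$.

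**Example 2 (a curved model).** For $2\le r<m$, let $p_{ij}=\pi_ic_0\theta_{ij}$ for $j\le r$ and $p_{ij}=\pi_ic_j$ for $j>r$. Here $\pi$, $(c_0,c_{r+1},\dots,c_m)$ and each $\theta_i$ are probability vectors. Every later column is proportional to the sum of the first $r$, so the rank is at most $r$. The likelihood factorizes, and the projection is
$$
\pi_i=\frac{A_{i+}}{A_{++}},\qquad c_j=\frac{A_{+j}}{A_{++}}\ \ (j>r),\qquad \theta_{ij}=\frac{A_{ij}}{A_{i1}+\dots+A_{ir}} .
$$
Again $d=nr+m-r$. This model is not closed under normalized geometric means, so a bound for log-linear models would not cover it.

### 2.2 The Parameter Bound

**Theorem 1.** *Every closed-form rank-$r$ reduction satisfies*
$$
d(\Phi)\le nr+m-r+5r(r-1).\tag{1}
$$
*If $n-m\ge12r^2$ or $n\ge200r^5$, then*
$$
d(\Phi)\le nr+m-r,\tag{2}
$$
*and LrRR attains this bound.*

In the range of (2), the outputs therefore have codimension at least $(r-1)(m-r)$ among the normalized rank-$r$ matrices.

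## 3 Theoretical Analysis

We first turn the closed form into a statement of linear algebra (Section 3.2). Counting conflicts between rows and columns then gives (1) (Section 3.3). Sections 3.4 and 3.5 remove the additive term.

### 3.1 Reminder on Rational Estimators and Tangent Spaces

We regard an input as a vector $u\in\mathbb R^{nm}$ and put $\psi=\log\Phi$ entrywise. The next statement is due to Huh [2014]. We include the argument because our hypothesis is local.

**Proposition 1.** *We have $u^{\mathsf T}D\psi(u)=0$. Moreover, there are finitely many non-zero integer vectors $c_k$ with*
$$
D\psi(u)=\sum_k\frac{c_kc_k^{\mathsf T}}{c_k\cdot u}.\tag{3}
$$

*Proof.* By condition 3, the function $u'\mapsto u\cdot\psi(u')$ is maximal at $u'=u$. This gives the first claim. It follows that $\psi$ is the gradient of $u\cdot\psi(u)$. Hence $D\psi$ is symmetric, $D\psi(u)u=0$, and $\Phi$ is homogeneous of degree zero.

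Factor each entry as $\Phi_e=\lambda_e\prod_kf_k^{c_{ke}}$, where the $f_k$ are non-proportional irreducible homogeneous polynomials over $\mathbb C$ and $c_k\ne0$. Then $D\psi=\sum_kc_k(\nabla f_k)^{\mathsf T}/f_k$. By symmetry, $f_k$ divides every entry of $c_k(\nabla f_k)^{\mathsf T}-(\nabla f_k)c_k^{\mathsf T}$. These entries have lower degree than $f_k$, so they vanish. Thus $f_k$ is a homogeneous polynomial in $c_k\cdot u$, and by irreducibility it is a constant multiple of $c_k\cdot u$. $\square$

Next, let $q$ be a positive matrix of rank $\rho$, factored as $q_{ij}=w_i\cdot h_j$ with $w_i,h_j\in\mathbb R^\rho$. A *move* $\xi=(x,y)$ assigns a vector $x_i\in\mathbb R^\rho$ to each row and a vector $y_j\in\mathbb R^\rho$ to each column. Its *score* is the first-order change of $\log q$:
$$
s_{ij}=\frac{x_i\cdot h_j+w_i\cdot y_j}{q_{ij}} .
$$
The matrices $q\circ s$ form the tangent space of the rank-$\rho$ matrices,
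$$
T_q=\{Z\mid \alpha^{\mathsf T}Z\gamma=0\text{ for all }\alpha\in\ker q^{\mathsf T},\ \gamma\in\ker q\}.
$$
In particular, $\alpha^{\mathsf T}Z$ lies in the row space of $q$ when $Z\in T_q$ and $\alpha\in\ker q^{\mathsf T}$. The moves with score zero are $(Gw_i,-G^{\mathsf T}h_j)$ with $G\in\mathbb R^{\rho\times\rho}$. We call them *gauge moves*.

For moves $\xi,\xi'$ with scores $s,s'$, define
$$
Z(\xi,\xi')_{ij}=x_i\cdot y'_j+x'_i\cdot y_j-q_{ij}s_{ij}s'_{ij}.\tag{4}
$$
Substitution shows that $Z(\xi,\xi')\in T_q$ if $\xi$ is a gauge move, or if $\xi=(\lambda_iw_i,\mu_jh_j)$. So the class of (4) modulo $T_q$ depends only on the scores, and we denote it by $\mathrm{II}_q(s,s')$. It vanishes when either argument is a *scaling*, that is, a score of the form $\lambda_i+\mu_j$.

### 3.2 Decoupling Rule

**Theorem 2.** *Let $\Phi$ be a closed-form reduction with $d$ parameters. There are an output $p$ and non-zero matrices $s^1,\dots,s^d$ with the following properties.*

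*(P1) They are orthogonal in the Fisher inner product $\langle s,s'\rangle=\sum_{ij}p_{ij}s_{ij}s'_{ij}$.*

*(P2) For every submatrix $q$ of $p$, their restrictions are scores of $q$, and $\mathrm{II}_q(s^k,s^l)=0$ for $k\ne l$.*

*Proof.* Consider the forms $c_k\cdot u$ and those minors of $\Phi$ and of $D\psi$ that are not identically zero. Choose $u_0\in\Omega$ where none of them vanishes, and put $p=\Phi(u_0)$. By the constant rank theorem, $\psi(u)=g(\tau(u))$ near $u_0$, where $\tau$ is a submersion to $\mathbb R^{d-1}$ with $\tau(u_0)=0$ and $g$ is an embedding. Put
$$
J=Dg(0),\qquad K=\ker J^{\mathsf T},\qquad B(u)_{kl}=-u\cdot\partial_k\partial_lg(0).
$$
Differentiating $\sum_e\exp g_e=1$ once and twice shows that $p\in K$ and that $B(p)=J^{\mathsf T}\operatorname{diag}(p)J$. The latter matrix is positive definite.

Proposition 1 gives
$$
Dg(\tau(u))^{\mathsf T}u=0.\tag{5}
$$
Hence $\tau^{-1}(0)\subseteq K$. Both have codimension $d-1$, so the fiber is open in $K$. (For linearity of such fibers, see also Alexandr and Heaton [2021].) Differentiating (5) at a point $u$ of the fiber gives $B(u)D\tau(u)=J^{\mathsf T}$. Therefore $B(u)$ is invertible and $D\psi(u)=JB(u)^{-1}J^{\mathsf T}$.

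Multiply (3) by a left inverse of $J$ on the left and by its transpose on the right. Collecting terms whose denominators are proportional on $K$, we obtain
$$
B(u)^{-1}=\sum_c\frac{M_c}{\ell_c(u)} .
$$
Here the $M_c$ are constant symmetric matrices, and the $\ell_c$ are non-zero, pairwise non-proportional linear forms on $K$. The ranges of the $M_c$ span $\mathbb R^{d-1}$, since the sum is invertible.

The identity $\sum_cM_cB(u)/\ell_c(u)=I$ holds between rational functions on $K$. It forces $\ell_c$ to divide $M_cB(u)$. Since $B$ is linear, $M_cB(u)=\ell_c(u)P_c$ for a constant matrix $P_c$. Thus
$$
M_cB(u)M_{c'}=\ell_c(u)P_cM_{c'}=\ell_{c'}(u)M_cP_{c'}^{\mathsf T}\qquad(u\in K).
$$
For $c\ne c'$ this matrix must vanish. So the ranges are mutually orthogonal for every $B(u)$, and taking $u=p$ shows that their sum is direct. On each range, $B(u)$ is $\ell_c(u)$ times a fixed symmetric form. After a linear change of coordinates, $B(u)$ is therefore diagonal for **all** $u\in K$.

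Put $s^k=\partial_kg(0)$ for $k<d$, and let $s^d$ be the all-ones matrix. Property (P1) follows because $B(p)$ is diagonal and $p\in K$.

For (P2), the submatrix of $\exp g$ corresponding to $q$ has constant rank near $0$, so it has a smooth factorization. The derivatives of the factors are moves $\xi^k$ with scores $s^k$, and
$$
q\circ\partial_k\partial_lg(0)\equiv Z(\xi^k,\xi^l)\pmod{T_q}.
$$
Let $\alpha\in\ker q^{\mathsf T}$ and $\gamma\in\ker q$, and pad $v=q\circ\alpha\gamma^{\mathsf T}$ with zeros. Then $v\in K$, because $q\circ s^k\in T_q$. Hence $\alpha^{\mathsf T}Z(\xi^k,\xi^l)\gamma=-B(v)_{kl}=0$ for distinct $k,l<d$. The remaining matrix $s^d$ is a scaling. $\square$

We call $s^1,\dots,s^d$ the *principal scores*. Let $L$ be their span, and let $L^+$ be the sum of $L$ and the scalings. By (P2),
$$
\dim\mathrm{II}_q(s^k,L^+)\le1,\qquad \dim\operatorname{span}\mathrm{II}_p(L^+,L^+)\le d.\tag{6}
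$$

From now on we use only (P1) and (P2). The bounds of Theorem 1 increase with $r$, and its size conditions pass to smaller $r$, so we may assume $\operatorname{rank}p=r$. The inequality $d\le\dim T_p=r(n+m-r)$ settles $r=1$ and $r=m$. We therefore assume $2\le r<m$ and fix a factorization $p_{ij}=w_i\cdot h_j$ in $\mathbb R^r$.

### 3.3 Conflicts between Rows and Columns

Let $\mathcal M$ be the space of moves of $p$ whose scores lie in $L^+$. It contains the gauge moves, so $D:=\dim\mathcal M\ge d+r^2$.

We refer to rows and columns as *lines*, and fix any total order $\prec$ on the $n+m$ lines. The *leading space* $W_i$ of row $i$ consists of the vectors $x_i$ of those moves in $\mathcal M$ that vanish on all earlier lines. The leading space $H_j$ of column $j$ is defined likewise. With $a_i=\dim W_i$ and $b_j=\dim H_j$, we have
$$
w_i\in W_i,\qquad h_j\in H_j,\qquad D=\sum_ia_i+\sum_jb_j .
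$$

**Definition 2.** The pair $(i,j)$ is a *conflict* if the bilinear form
$$
\chi_{ij}(x,y)=x\cdot y-\frac{(x\cdot h_j)(w_i\cdot y)}{p_{ij}}
$$
does not vanish identically on $W_i\times H_j$. Two subspaces $W,H\subseteq\mathbb R^r$ are *tight* if $H^\perp$ is a hyperplane of $W$, or equivalently if $W^\perp$ is a hyperplane of $H$.

If $(i,j)$ is not a conflict, the hyperplane $W_i\cap h_j^\perp$ of $W_i$ lies in $H_j^\perp$. Then $a_i+b_j\le r+1$, with equality only if $W_i,H_j$ are tight.

**Proposition 2.** *In every order there are at most $6rn$ conflicts.*

*Proof.* Let $\mathcal Z$ be the span of all $Z(\xi,\xi')$ with $\xi,\xi'\in\mathcal M$. By (6),
$$
\dim\mathcal Z\le d+\dim T_p\le2r(n+m).
$$
Assign each cell to the later of its two lines. For each line, take the members of $\mathcal Z$ that vanish on all cells assigned to earlier lines, and restrict them to the cells assigned to this line. The dimensions of the resulting spaces sum to $\dim\mathcal Z$.

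Suppose that column $j$ conflicts with $t$ earlier rows. Choose $y'\in H_j$ outside finitely many proper subspaces, so that $\chi_{ij}(\cdot,y')$ is non-zero on $W_i$ for each of these rows. Let $\xi'\in\mathcal M$ vanish before $j$ and equal $y'$ at $j$. For any $\xi\in\mathcal M$, the matrix $Z(\xi,\xi')$ vanishes on the cells assigned to earlier lines, and
$$
Z(\xi,\xi')_{ij}=\chi_{ij}(x_i,y')-\frac{(w_i\cdot y_j)(w_i\cdot y')}{p_{ij}}\qquad(i\prec j).
$$
For each of the $t$ rows, choose a move $\xi$ that vanishes before that row and makes the first term non-zero there. The first terms then form a triangular system of $t$ independent vectors. The second terms lie in a space of dimension at most $r$, parametrized by $y_j$. So column $j$ contributes at least $t-r$ dimensions.

The same holds for rows. Summing over all lines bounds the number of conflicts by $3r(n+m)\le6rn$. $\square$

Let $C$ be the number of conflicts, and let $C'$ count the pairs that are neither conflicts nor tight. Since $a_i+b_j\le2r$ for every pair,
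$$
n(D-nr-m)+(n-m)\sum_i(r-a_i)=\sum_{i,j}(a_i+b_j-r-1)\le(r-1)C-C'.\tag{7}
$$
Proposition 2 now gives $D\le nr+m+6r(r-1)$. Subtracting $r^2$ proves (1).

### 3.4 Structure of a Reduction with Too Many Parameters

For the rest of Section 3, assume one of the size conditions of Theorem 1, and suppose for contradiction that $d>nr+m-r$. Then $D\ge nr+m$, so both terms on the left of (7) are non-negative. In every order, therefore,
$$
\#\{\text{non-tight pairs}\}\le C+C'\le6r^2n,\qquad (n-m)\sum_i(r-a_i)\le6r^2n.\tag{8}
$$

From here on, rows keep their natural order among themselves, and so do columns. Let $W_i^0$ be the leading space of row $i$ when all columns come first. It arises from moves $(x,0)$. Let $H_j^0$ be the leading space of column $j$ when all rows come first.

**Proposition 3.** *After possibly transposing $p$, there is a subspace $W\subseteq\mathbb R^r$ of dimension $a\ge2$ with the following properties, where $e$ is the number of rows with $w_i\notin W$.*

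*(a) At least $2r^2$ rows have $W_i^0=W$.*

*(b) More than $r(e+1)$ columns have $H_j^0\supseteq W^\perp$.*

*Proof.* For $W=\mathbb R^r$, property (b) is automatic. If $n-m\ge12r^2$, then (8) shows that at least $n/2$ rows have $W_i^0=\mathbb R^r$, and we are done. Otherwise $n\ge200r^5$, $m\ge198r^5$ and $n\le2m$.

For $0\le t\le m$, order the lines as follows: the first $t$ columns, then all rows, then the other columns. Let $\sigma_t=\sum_ia_i$ in this order. By (8), some column is tight with all but at most $12r^2$ rows. The rows tight with it share the same $a_i$, so $\sigma_t$ is within $12r^3$ of a multiple of $n$.

The number $\sigma_t$ is the dimension of the projection of $\mathcal M$ to the rows and the first $t$ columns, minus the dimension of its projection to those columns. Hence $|\sigma_{t+1}-\sigma_t|\le r$. As $n>24r^3+r$, the multiple of $n$ never changes, and $\sigma_0-\sigma_m\le24r^3$.

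For $t=0$ we have $H_j=H_j^0$ and $W_i\supseteq W_i^0$, and the last inclusion is strict for at most $24r^3$ rows. Thus at most $12r^2m+24r^3m\le30r^3m$ of the pairs $(W_i^0,H_j^0)$ are not tight. In the rest of this proof, tightness refers to these pairs.

Call a row *typical* if it is non-tight with at most $m/(4r)$ columns. All but at most $120r^4$ rows are typical.

*Case 1: all typical rows have the same space $W_i^0=W$.* Then (a) holds and $e\le120r^4$. A typical row is tight with at least $7m/8>r(e+1)$ columns, which gives (b). If $\dim W=1$, these columns have $H_j^0=\mathbb R^r$. In that event we transpose and take $W=\mathbb R^r$ instead.

*Case 2: two typical rows have different spaces.* At least $m-m/(2r)$ columns are tight with both. For each such column, $(H_j^0)^\perp$ is a common hyperplane of the two spaces, so it is their intersection. These columns therefore share one space $H$, and at most $m/(2r)$ columns have $h_j\notin H$. By averaging, one of the columns sharing $H$ is tight with at least $n-40r^3>m/2+r$ rows. So (a) and (b) hold for the transpose, with the subspace $H$. If $\dim H=1$, these rows have $W_i^0=\mathbb R^r$. In that event we take $W=\mathbb R^r$ without transposing. $\square$

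We fix this orientation and **no longer assume $n\ge m$**. Let $O=\{i\mid w_i\in W\}$, and let $p_O$ be the submatrix formed by these rows. Define
$$
R=\{(x\cdot h_j)_j\mid x\in W\},\qquad U_i=\{(z_j/p_{ij})_j\mid z\in R\}\quad(i\in O).
$$

Call a row of a matrix *dependent* if it is a linear combination of earlier rows, and similarly for columns. The next statement also holds with rows and columns exchanged.

**Proposition 4.** *Let $q$ be a submatrix of $p$, with a factorization $(w,h)$ of its own. Let $\xi=(x,y)$ be a move of $q$ whose score is the restriction of a principal score $s$. Call row $i$ exceptional if there is a move $\xi'=(x',0)$ of $q$, vanishing before row $i$ and with score in the restriction of $L^+$, such that*
$$
\big(x'_i\cdot(y_j-s_{ij}h_j)\big)_j
$$
*is not in the row space of $q$. Then at most one dependent row is exceptional.*

*Proof.* The displayed vector is row $i$ of $Z(\xi,\xi')$, and all earlier rows of that matrix vanish. Suppose that dependent rows $i<i'$ are exceptional, with matrices $Z$ and $Z'$. Choose $\alpha,\alpha'\in\ker q^{\mathsf T}$ whose last non-zero coordinates are at $i$ and $i'$. Modulo the row space,
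$$
\alpha^{\mathsf T}Z\ne0,\qquad\alpha^{\mathsf T}Z'=0,\qquad\alpha'^{\mathsf T}Z'\ne0 .
$$
So $Z$ and $Z'$ are independent modulo $T_q$, contrary to (6). $\square$

**Proposition 5.** *The vectors $w_i$ with $i\in O$ span $W$, so $R$ is the row space of $p_O$. For every $s\in L$ there is $\beta\in\mathbb R^m$ such that the rows of $s$ satisfy*
$$
s_i=\beta+v_i,\qquad v_i\in U_i\qquad(i\in O).\tag{9}
$$

*Proof.* Let $(x,0)\in\mathcal M$, and let $\sum_{i\in I}\alpha_iw_i=0$ for a set $I$ of rows. By (P2), the score of this move restricts to a score of $p_I$. Therefore
$$
\sum_{i\in I}\alpha_ix_i\in\operatorname{span}\{w_i\mid i\in I\}.\tag{10}
$$

The rows in Proposition 3(a) lie in $O$. Among the first $r+1$ of them is a row $i_0$ whose vector $w_{i_0}$ lies in the span $W'$ of the vectors of the earlier rows of $O$. Apply (10) to such a relation and to the moves vanishing before $i_0$. This gives $W=W_{i_0}^0\subseteq W'$, so $W'=W$.

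Every $w_i$ with $i\in O$ is thus a combination of vectors from rows of $O$ before $i_0$. By (10) again, a move $(x,0)\in\mathcal M$ vanishing before $i_0$ has $x_i\in W$ for all $i\in O$. It therefore restricts to a move of $p_O$ for the factorization $(w_i,\bar h_j)$ in $W$, where $\bar h_j$ is the orthogonal projection of $h_j$ to $W$.

Let $i_1>i_0$ be another row from (a). Both rows are dependent in $p_O$. Take a principal score $s$ and a move $(x,y)$ of $p_O$ representing it. By Proposition 4, some $i\in\{i_0,i_1\}$ is not exceptional. Since $x_i'$ ranges over all of $W$, there is a linear map $G$ of $W$ with
$$
y_j=s_{ij}\bar h_j+G\bar h_j\qquad\text{for all }j.
$$
For $l\in O$ this gives $s_{lj}=s_{ij}+(x_l+G^{\mathsf T}w_l)\cdot h_j/p_{lj}$, which is (9). The claim for $L$ follows by linearity. $\square$

### 3.5 The Exact Count

Let $N$ be the span of the scores of three kinds of moves of $p$:

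- column scalings;
- moves whose only non-zero vector is some $x_i\in W$ with $i\in O$;
- moves whose only non-zero vector is some $y_j\in W^\perp$.

Scores of the third kind vanish on $O$. So every member of $E=L+N$ has the form (9), and every array of that form is the restriction of a member of $N$. Put
$$
\mathcal D=\{\beta\in\mathbb R^m\mid\beta\circ R\subseteq R\},\qquad\kappa=\dim\mathcal D\ge1 .
$$
Since the rows of $p_O$ span $R$, we have $\mathcal D=\bigcap_{i\in O}U_i$. Thus the representation (9) is unique up to shifting a member of $\mathcal D$ between $\beta$ and the $v_i$.

We first bound $\dim E$ using (P2), and then bound the codimension of $L$ in $E$ using (P1) as well.

**Proposition 6.** $\dim E\le na+m(r+1-a)-(a-1)(r-a)-\kappa$.

*Proof.* The restriction of $E$ to $O$ has dimension $(n-e)a+m-\kappa$. Let $E_0$ be the kernel of this restriction.

Suppose that the score of $(x,y)$ vanishes on $O$. Then every linear relation among the $w_i$, $i\in O$, also holds among the $x_i$. After subtracting a gauge move, $x_i=0$ on $O$, and consequently $y_j\in W^\perp$ for all $j$. Call such moves *normalized*. The normalized gauge moves form a space of dimension $r(r-a)$.

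We have $E=N+E_0$, and the $y$-part of a normalized move has its score in $N$. Hence $\dim(E/N)\le re$. Choose at most $re$ principal scores that span $E$ modulo $N$.

For a column $j$, consider the following linear condition on a score $s$ with move $(x,y)$:
$$
\big((x_i-s_{ij}w_i)\cdot y'\big)_i\ \text{ lies in the column space of }p\ \text{ for all }y'\in W^\perp.\tag{11}
$$
It does not depend on the choice of move. By Proposition 3(b), more than $re$ dependent columns have $H_j^0\supseteq W^\perp$. By the transpose of Proposition 4, each chosen principal score violates (11) at no more than one of these columns. Fix a column $j$ at which they all satisfy it.

The generators of $N$ also satisfy (11), except possibly those of the third kind at column $j$ itself. So (11) defines a subspace of codimension at most $r-a$ in $E$, and hence in $E_0$.

Now consider a normalized move that satisfies (11). There is a unique linear map $G:\mathbb R^r\to\mathbb R^r/W$ with
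$$
x_i-s_{ij}w_i\equiv Gw_i\pmod W\qquad\text{for all }i.
$$
The rows in $O$ show that $G$ vanishes on $W$. So the pair $(G,y)$, which depends linearly on the move, has at most $(r-a)^2+m(r-a)$ degrees of freedom. If $G=0$ and $y=0$, then $x_i-s_{ij}w_i\in W\cap h_j^\perp$, a space of dimension $a-1$. In that case each of the $e$ remaining vectors $x_i$ lies in a fixed space of dimension $a$.

Subtracting the normalized gauge moves and restoring the codimension of (11), we get
$$
\begin{aligned}
\dim E_0&\le(r-a)^2+m(r-a)+ea-r(r-a)+(r-a)\\
&=m(r-a)+ea-(a-1)(r-a).
\end{aligned}
$$
Adding the dimension of the restriction proves the claim. $\square$

The last step bounds a codimension through commutators, an idea familiar from the tensor rank bounds of Strassen [1983].

**Proposition 7.** $\dim E-d\ge a-\kappa$.

*Proof.* Equip $E$ with the Fisher inner product. For $i\in O$, we regard $U_i$ as the subspace of $E$ obtained by placing its vectors in row $i$ and zeros elsewhere. Let $F_i\subseteq E$ consist of the vectors that represent the functionals $s\mapsto\varphi(v_i)$ with $\varphi\in(U_i/\mathcal D)^*$. The map $E\to\bigoplus_{i\in O}U_i/\mathcal D$ is onto, so the spaces $F_i$ are independent.

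*Step 1: for $i\ne i'$, the inner product pairs $F_i$ and $F_{i'}$ with rank $a-\kappa$.* Let $Y$ be the orthogonal complement of $\bigoplus_{i\in O}U_i$ in $E$. Then $F_i\subseteq U_i\oplus Y$. So the pairing of $F_i$ with $F_{i'}$ equals the pairing of their projections to $Y$.

For $s\in Y$, orthogonality to $U_i$ says that $\beta+v_i\in R^\perp$, where $R^\perp$ is the ordinary orthogonal complement in $\mathbb R^m$. Positivity of $p$ gives $U_i\cap R^\perp=0$. Hence the natural map
$$
U_i/\mathcal D\longrightarrow\mathbb R^m/(R^\perp+\mathcal D)
$$
is an isomorphism. For $s\in Y$ it sends $v_i$ to the class of $-\beta$, whichever $i$ we take. Every class occurs, because projecting a column scaling to $Y$ changes only the $v_i$. Thus all the $F_i$ project onto one and the same subspace of $Y$, of dimension $a-\kappa$. This proves Step 1.

*Step 2: commuting operators.* For $\alpha\in\ker p_O^{\mathsf T}$ and $\gamma\in R^\perp$, define a self-adjoint operator $B_{\alpha\gamma}$ on $E$ by
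$$
\langle B_{\alpha\gamma}s,s'\rangle=-\alpha^{\mathsf T}\mathrm{II}_{p_O}(s,s')\gamma=\sum_{i\in O}\alpha_i\sum_j\gamma_jp_{ij}v_{ij}v'_{ij}.
$$
The second equality follows from (4), since the scaling $\beta$ does not contribute.

As $\gamma$ varies, the ranges of these operators span $F_\alpha:=\bigoplus_{\alpha_i\ne0}F_i$. Indeed, the $v_i$ can be chosen independently, and the functionals $v'\mapsto\gamma\cdot(z\circ v')$ with $z\in R$ and $\gamma\in R^\perp$ have common kernel exactly $\mathcal D$.

Let $P$ be the orthogonal projection of $E$ onto $L$. By (P1) and (P2), the principal scores are eigenvectors of every $PB_{\alpha\gamma}P$. These operators vanish on $\ker P$, so they all commute.

*Step 3.* Suppose that $\delta=\dim E-d<a-\kappa$. Then $\delta+1\le r-1$. Any $r+1$ rows are linearly dependent and $|O|\ge2r^2$, so there are $\delta+1$ pairs $(\alpha,\alpha')$ of non-zero vectors in $\ker p_O^{\mathsf T}$ with all supports disjoint. The corresponding spaces $F_\alpha\oplus F_{\alpha'}$ are independent, while $\dim\ker P=\delta$. Hence $P$ is injective on one of them. Fix that pair.

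Write $B=B_{\alpha\gamma}$ and $B'=B_{\alpha'\gamma'}$. By Step 2,
$$
PBPB'P=PB'PBP.
$$
The two sides have ranges in $PF_\alpha$ and $PF_{\alpha'}$, which meet only in zero. So both sides vanish. Injectivity gives $BPB'P=0$. Taking adjoints and using injectivity again gives $B'PB=0$.

Varying $\gamma$ and $\gamma'$, we obtain $\langle Pf,f'\rangle=0$ for all $f\in F_\alpha$ and $f'\in F_{\alpha'}$. Thus $\langle f,f'\rangle=\langle(I-P)f,f'\rangle$, a pairing of rank at most $\delta$. This contradicts Step 1. $\square$

*Proof of (2).* Propositions 6 and 7 give
$$
d\le na+m(r+1-a)-(a-1)(r-a)-a .
$$
Since $2\le a\le r$, we have $(a-1)(r-a)+a\ge r$ and
$$
na+m(r+1-a)\le r\max(n,m)+\min(n,m).
$$
In the original orientation this says $d\le nr+m-r$, contrary to the assumption of Section 3.4. Example 1 attains the bound, and Theorem 1 is proved. $\square$

## 4 Connection to Exact Algorithms

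A method may inspect its input before choosing a formula, for instance by searching over column partitions. Because Definition 1 is local, branching does not escape the bound.

**Theorem 3.** *Let $\mathcal P$ be a semialgebraic set of normalized positive $n\times m$ matrices of rank at most $r$, where $r\le m\le n$. Suppose that an algorithm returns a minimizer of $D_{KL}(\mathbf A;\cdot)$ on $\mathcal P$ for every positive $\mathbf A$, using finitely many arithmetic operations and comparisons on each input. Then $\dim\mathcal P+1$ satisfies the bounds on $d(\Phi)$ in Theorem 1.*

*Proof.* Choose $p\in\mathcal P$ near which $\mathcal P$ is a smooth manifold of dimension $\dim\mathcal P$. By Pinsker's inequality, all minimizers are close to $p$ when the input is close to $p$. The Hessian of $D_{KL}(p;\cdot)$ on $\mathcal P$ at $p$ is the Fisher metric, which is positive definite. By the implicit function theorem, the minimizer is therefore a smooth function of the input near $p$. This function fixes $\mathcal P$, so its Jacobian has rank $\dim\mathcal P$ on a neighborhood of $p$.

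The algorithm has countably many computation paths, and each is followed on a semialgebraic set of inputs. One of these sets contains a non-empty open subset $\Omega$ of the neighborhood. On $\Omega$, the output is a closed-form reduction with $\dim\mathcal P+1$ parameters. $\square$

## 5 Conclusion

For each rank and all but finitely many matrix sizes, we have determined the largest number of parameters in a low-rank model with a rational KL projection. It equals the number $nr+m-r$ achieved by Legendre rank reduction. Curved models can match this number but cannot exceed it.

Two questions remain open. When both $n<200r^5$ and $n-m<12r^2$, we have proved only the bound with the additive term $5r(r-1)$, and we know of no example that exceeds $nr+m-r$. Also, our notion of closed form is rational, so the theorem says nothing about formulas that involve radicals.

## References

Y. Alexandr and A. Heaton. Logarithmic Voronoi cells. *Algebraic Statistics*, 12, 2021.

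J. I. Coons and S. Sullivant. Quasi-independence models with rational maximum likelihood estimator. *Journal of Symbolic Computation*, 104, 2021.

E. Duarte, O. Marigliano, and B. Sturmfels. Discrete statistical models with rational maximum likelihood estimator. *Bernoulli*, 27, 2021.

H. Flanders. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 37, 1962.

K. Ghalamkari and M. Sugiyama. Fast rank reduction for non-negative matrices via mean field theory. arXiv:2006.05321, 2020.

J. Hauenstein, J. Rodriguez, and B. Sturmfels. Maximum likelihood for matrices with rank constraints. *Journal of Algebraic Statistics*, 5, 2014.

J. Huh. Varieties with maximum likelihood degree one. *Journal of Algebraic Statistics*, 5, 2014.

M. Kapranov. A characterization of A-discriminantal hypersurfaces in terms of the logarithmic Gauss map. *Mathematische Annalen*, 290, 1991.

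K. Kubjas, E. Robeva, and B. Sturmfels. Fixed points of the EM algorithm and nonnegative rank boundaries. *Annals of Statistics*, 43, 2015.

J. I. Rodriguez and B. Wang. The maximum likelihood degree of mixtures of independence models. *SIAM Journal on Applied Algebra and Geometry*, 1, 2017.

V. Strassen. Rank and optimal computation of generic tensors. *Linear Algebra and its Applications*, 52/53, 1983.
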